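# THE BEST $m$-TERM APPROXIMATION BY RECTANGLES AND THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We find the order of best $m$-term approximation of the bivariate Sobolev classes $W^r_q$ of mixed smoothness by piecewise polynomials with free knots. The dictionary consists of polynomials of degree less than $k$ in each variable, restricted to arbitrary, possibly overlapping, axis-parallel rectangles. For $k=1$ these are the characteristic functions of rectangles. If $0<r<k$ and $1<p\le 2\le q<\infty$, the order in $L_p$ is
$$\big(2^{\log^* m}/m\big)^r,$$
where $\log^*$ is the iterated logarithm (Theorems 2.1 and 4.1). For $p=q=2$ this lies strictly between the order $(\log m/m)^r$ of the best orthonormal bases and the bound $m^{-r}$ given by counting parameters. In three or more variables, for $p=q=2$, the order is found up to the factor $2^{r\log^*m}$.

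## 1. INTRODUCTION

We study how much a redundant dictionary can gain over a basis. For a dictionary $\mathcal D\subset L_p([0,1)^d)$, a real function $f$ and a class $F$, put
$$\sigma_m(f,\mathcal D)_p:=\inf_{g_j\in\mathcal D,\ c_j\in\mathbb R}\Big\|f-\sum_{j=1}^mc_jg_j\Big\|_p,\qquad \sigma_m(F,\mathcal D)_p:=\sup_{f\in F}\sigma_m(f,\mathcal D)_p .$$

Temlyakov [T1] compared the univariate Haar basis with the dictionary of characteristic functions of intervals. He proved that in $L_p$, $1<p<\infty$, the two give the same power rates for every function. His proof uses the fact that $m$ intervals can be replaced by $2m+1$ disjoint ones. Overlapping rectangles cannot be made disjoint so cheaply. We determine what they achieve on the standard classes for tensor product methods.

Let $\chi^d_k$ be the set of functions $P\chi_B$, where $B\subset[0,1)^d$ is an axis-parallel box and $P$ is a polynomial of degree less than $k$ in each variable. For $r>0$ and $1<q<\infty$, let $W^r_q$ be the class of functions of period one in each variable such that
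$$\Big\|\sum_{\xi\in\mathbb Z^d}\prod_{i=1}^d\max(1,|\xi_i|)^r\,\hat f(\xi)e^{2\pi i(\xi,x)}\Big\|_q\le1 .$$
Except in Theorem 4.2 we take $d=2$.

For every orthonormal basis $\Psi$ one has $\sigma_m(W_2^r,\Psi)_2\gg(\log m/m)^r$, and tensor product wavelets attain this order (see [KT], [T2] and [DTU], Ch. 7). Piecewise polynomial wavelets give the right inequality in
$$m^{-r}\ll\sigma_m(W^r_2,\chi^2_k)_2\ll(\log m/m)^r,\qquad 0<r<k. \tag{1.1}$$
The left inequality comes from a standard counting argument, recalled at the end of Section 4. Dũng and Micchelli [DM] obtained the same two bounds for approximation by translates of one function.

Neither side of (1.1) is sharp. Let $\log^*m$ be the number of times $\log_2$ must be applied to $m$ to reach a number not exceeding one. We prove that
$$\sigma_m(W^r_q,\chi^2_k)_p\asymp\Big(\frac{2^{\log^*m}}{m}\Big)^r,\qquad 0<r<k,\quad 1<p\le2\le q<\infty . \tag{1.2}$$
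In particular, for $0<r<1$ rectangles need fewer terms than the tensor product Haar basis on $W^r_2$ in $L_2$, by a factor of order $\log m/2^{\log^*m}$. The base $2$ does not depend on $k$. We know of no earlier occurrence of $\log^*$ in the exact order of approximation of a classical smoothness class.

In Section 2 we prove the lower estimate, for all $r>0$ and $1<p,q<\infty$. Dyadic rectangles of area $2^{-n}$ have $n+1$ shapes, and a corner of the approximant can be useful for many shapes at once. At shapes where the function has small amplitude, a corner of large weight must be cancelled by a neighbor, and the two then act as one. On a suitable function this halves the number of useful corners whenever we pass from $n$ shapes to a power of $\log n$ shapes.

In Section 3 we show that this is essentially the only loss. We write each weight $w$ as $(w+H)-H$ with a random $H$. This doubles the number of corners, but makes the weights equally distributed, so that different groups of shapes can share the same corners. In Section 4 we derive the upper estimate.

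It is known that $2^n$ points can encode about $n2^n$ independent signs: Bilyk and Feldheim [BF] describe binary nets in this way, in connection with Temlyakov's Riesz products. The difficulty here is that the coefficients have different sizes. We use Alpert's multiwavelets [A], and we avoid congestion by random routing, an idea of Valiant and Brebner [VB].

Auxiliary notation is local to each section.

## 2. THE LOWER ESTIMATE

**Theorem 2.1.** *Let $k\in\mathbb N$, $r>0$ and $1<p,q<\infty$. Then*
$$\sigma_m(W^r_q,\chi^2_k)_p\ge c(k,r,p,q)\big(2^{\log^*m}/m\big)^r,\qquad m=1,2,\dots$$

*Proof.* We may assume that $p\le2\le q$ and that $m$ is large. Let $t_0$ be a large integer depending only on $k$, and put
$$D_\ell:=2^{9t_\ell^3},\qquad t_{\ell+1}:=2D_\ell^2 .$$
For large $n$ let $L$ be maximal with $4t_L\le n$. Since $t_{\ell+1}^5\le2^{t_\ell^5}$, we have $L\ge\log^*n-C$.

*The function.* We build a tree whose root has height $L$ and whose leaves have height $0$. Each vertex $v$ has a position $j(v)$ and an amplitude $A_v$. For the root they are $\lfloor n/2\rfloor$ and $1$.

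Let $v$ have height $\ell+1$, and write $t=t_\ell$, $Y=2^{2t^2}$. For $i=1,\dots,t$ give $v$ exactly
$$\nu_i:=2^t(2Y^4)^{t-i}$$
children of *type* $i$, each of amplitude $A_v(2^i\nu_i)^{-1/2}$. Thus the amplitude grows by the factor $Y^2$ from one type to the next. Arrange the children in $2^t$ consecutive groups of the same composition, and give them the positions $j(v)+D_\ell,\ j(v)+2D_\ell,\dots$

There are at most $2\nu_1\le D_\ell$ children. By induction, all descendants of $v$ have positions in $[j(v),j(v)+t_{\ell+1}]$ and amplitudes in $[A_v/D_\ell,A_v]$. So all positions lie in $[n/4,3n/4]$, and the positions of distinct vertices of height $\ell$ differ by more than $t_\ell$. Also
$$1/2\le\sum_{v\text{ of height }\ell}A_v^2\le1 . \tag{2.1}$$
If a leaf $w$ is neither $v$ nor a descendant of $v$, their lowest common ancestor shows that
$$|j(w)-j(v)|\ge D_0/2,\qquad A_w\le2|j(w)-j(v)|\,A_v . \tag{2.2}$$

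Fix a smooth $\eta$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Define
$$F_w(x,y):=\eta(x)\eta(y)\cos(2^{j(w)}x)\cos(2^{n-j(w)}y),\qquad f:=\sum_{\text{leaves }w}A_wF_w .$$
The Fourier coefficients of $\eta(x)\cos(2^jx)$ decay rapidly away from $\pm2^j/2\pi$. After multiplication by $\max(1,|\xi|)^r$, their absolute sum over the $s$-th dyadic block is at most $C2^{rj}2^{-|s-j|}$. For $q\ge2$, the Littlewood–Paley theorem bounds the $L_q$ norm by the $\ell_2$ sum of the $L_q$ norms of the dyadic blocks. With Young's inequality and (2.1) this gives
$$c\,2^{-rn}f\in W^r_q . \tag{2.3}$$

*Counting corners.* Let $g$ be a sum of $m$ elements of $\chi_k^2$. Extend $f$ and $g$ by zero outside the unit square. A *test function* is a product $\varphi=\varphi_1(x)\varphi_2(y)$ of compactly supported piecewise polynomials of class $C^{k-1}$. Put $u_\varphi:=2^{-nk}\varphi_1^{(k)}\varphi_2^{(k)}$. Integration by parts gives
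$$2^n\int g\,u_\varphi=\sum_z\lambda_z(\varphi). \tag{2.4}$$
Here $z$ runs over the at most $4m$ corners of the rectangles, and $\lambda_z$ is a linear combination of derivatives at $z$ of order less than $k$ in each variable.

For a half-open rectangle $Q$ with lower left corner $(x_Q,y_Q)$ put $\lambda_Q:=\sum_{z\in Q}\lambda_z$ and
$$S_j(Q):=\max_{0\le\alpha,\beta\le2k}\Big|\lambda_Q\Big((2^j(x-x_Q))^\alpha(2^{n-j}(y-y_Q))^\beta\Big)\Big| .$$
This is a convex function of $j$, and $S_{j'}(Q)\le2^{2k|j-j'|}S_j(Q)$.

Translate the dyadic grids of $\mathbb R^2$ by one random vector, uniform in $[0,1)^2$. Let $v$ have height $\ell$. Put $b(v)=0$ if $\ell=0$, and $b(v)=t_\ell$ otherwise. The *$v$-cells* are the rectangles of the translated grid with sides $2^{-j(v)-b(v)}$ and $2^{j(v)-n-b(v)}$. Call a $v$-cell *active* if
$$S_{j(v)}(Q)\ge2^{-t_\ell^2}A_v .$$
Let $N_v\le4m$ be the number of active $v$-cells.

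If $\varphi$ vanishes outside a $v$-cell, then $u_\varphi$ has mean zero in each variable. We use this in $x$ when $j(w)\le j(v)$, and in $y$ otherwise, to get
$$2^n\Big|\int F_wu_\varphi\Big|\le C\|u_\varphi\|_\infty2^{-|j(w)-j(v)|}. \tag{2.5}$$

Let $\varepsilon_v$ be the supremum of $\int(f-g)u$ over all $u$ with $|u|\le1$ that satisfy two conditions for each $y$. The function $u(\cdot,y)$ has mean zero on the grid intervals of length $2^{-j(v)-b(v)}$. It is a polynomial of degree at most $k$ on the grid intervals of length $2^{-j(v)-b(v)-t_\ell}$.

We need three lemmas.

**Lemma 2.1.** *For every $\ell$ and every translation of the grids,*
$$\sum_{v\text{ of height }\ell}A_v\varepsilon_v\le C\|f-g\|_p .$$

*Proof.* Take admissible functions $u_v$. Let $M_a$ denote averaging in $x$ over the grid intervals of length $2^{-a}$, and put $a_v=j(v)+b(v)+t_\ell$. Write $u_v=\sum_{i\ge0}u_{v,i}$, where $u_{v,0}=M_{a_v}u_v$ and $u_{v,i}=(M_{a_v+i}-M_{a_v+i-1})u_v$ for $i\ge1$. Then $|u_{v,i}|\le C2^{-i}$.

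The positions differ by more than $t_\ell$. So for fixed $i$ and $y$ the functions $u_{v,i}$, ordered by position, are martingale differences. Burkholder's inequality and (2.1) give $\|\sum_vA_vu_v\|_{p'}\le C$ on the unit square. Now apply Hölder's inequality. $\square$

**Lemma 2.2.** *For every leaf $v$ we have $N_v\ge c2^n-C2^n\varepsilon_v/A_v$.*

*Proof.* Let $\psi(t)=t^k(1-t)^k$ on $[0,1]$, and let $\varphi$ be $\psi\otimes\psi$ transplanted to a $v$-cell. We have $\int\psi^{(k)}(t)e^{it}dt=(-i)^k\int\psi(t)e^{it}dt\ne0$. The phases of the cosines in $F_v$ change by one radian from a cell to the next. Hence $2^n|\int F_vu_\varphi|\ge c_1(k)>0$ for at least $c2^n$ cells.

By (2.2) and (2.5), the other leaves contribute at most $c_1A_v/4$ to $2^n\int fu_\varphi$, since $t_0$ is large. On an inactive cell, (2.4) gives $2^n|\int gu_\varphi|\le C2^{-t_0^2}A_v\le c_1A_v/4$. So each of our $c2^n$ cells is either active or satisfies $2^n|\int(f-g)u_\varphi|\ge c_1A_v/2$. Summing the functions $\pm u_\varphi$ shows that the second case occurs at most $C2^n\varepsilon_v/A_v$ times. $\square$

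**Lemma 2.3.** *Let $v$ have height $\ell+1$. With summation over its children $v'$,*
$$\sum_{v'}A_{v'}^2\,\mathbb EN_{v'}\le\Big(\frac12+C2^{-t_\ell}\Big)A_v^2\,\mathbb EN_v+2^n\sum_{v'}A_{v'}\,\mathbb E\varepsilon_{v'} .$$

*Proof.* Write $t=t_\ell$ and $Y=2^{2t^2}$. Fix a child $v'$ of type $i$, with position $j$ and amplitude $A$. Put $\tau_i=A/Y$ and $\tau_{i+1}=AY$. These definitions are consistent for different types.

Let $U(v',\tau)$ be the number of $v$-cells with $S_j(Q)\ge\tau$. Call a $v$-cell *visible* if $S_j(Q)\ge\tau_i$, and *heavy* if $S_j(Q)\ge\tau_{i+1}$.

A $v'$-cell $Q'$ is a union of at most $2^{2t_{\ell+1}}$ $v$-cells. The sum of $S_j(Q)$ over the inactive ones is at most
$$2^{(2k+2)t_{\ell+1}-t_{\ell+1}^2}A_v<\tau_i .$$
In particular, visible cells are active. Call $Q'$ *crowded* if it contains more than $2^t$ active $v$-cells. There are at most $2^{-t}N_v$ crowded cells. In any other $Q'$,
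$$\sum_{Q\subset Q'\text{ not visible}}S_j(Q)\le(2^t+1)A/Y . \tag{2.6}$$

Re-expanding the monomials gives $S_j(Q')\le C\sum_{Q\subset Q'}S_j(Q)$. By (2.6), an active $v'$-cell is therefore crowded or contains a visible cell. Let $Z$ be the number of heavy cells that are the only visible cell in their $v'$-cell. Every other heavy cell shares its $v'$-cell with another visible cell, so
$$N_{v'}\le2^{-t}N_v+U(v',\tau_i)-\tfrac12\big(U(v',\tau_{i+1})-Z\big). \tag{2.7}$$

We estimate $Z$. The *frame* of $Q'$ is its boundary strip of relative width $2^{-t}$. It is a union of $v$-cells. Given the grid of $v$-cells, the location of each of them inside its $v'$-cell is uniform. So the expected number of active $v$-cells lying in frames is at most $4\cdot2^{-t}\mathbb EN_v$.

Now let $Q$ be counted by $Z$, and suppose it lies outside the frame of an uncrowded $Q'$. Take the monomial that realizes $S_j(Q)$. Keep each of its two factors on the middle part of the corresponding side of $Q'$. On the two end parts, join it to zero by Hermite interpolation of degree $2k-1$. This gives a test function $\varphi$ vanishing outside $Q'$.

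Put $X=2^{C(k)t}$ with $C(k)$ large. Then $|u_\varphi|\le X$. On each $v$-cell, $\varphi$ is a combination of the monomials defining $S_j$, with absolute sum of coefficients at most $X$. From (2.4) and (2.6), and from (2.2) and (2.5), we get
$$2^n\Big|\int gu_\varphi\Big|\ge AY-X(2^t+1)A/Y,\qquad 2^n\Big|\int fu_\varphi\Big|\le CXA .$$
Hence $2^n|\int(f-g)u_\varphi|\ge XA$. Summing the functions $\pm u_\varphi/X$, we see that there are at most $2^n\varepsilon_{v'}/A$ such cells. Thus
$$\mathbb EZ\le5\cdot2^{-t}\,\mathbb EN_v+2^n\,\mathbb E\varepsilon_{v'}/A . \tag{2.8}$$

Let $U_i$ be the average of $U(v',\tau_i)$ over the children of type $i$, and let $U_{t+1}=0$. For each $Q$ and $\tau$ the set $\{j:S_j(Q)<\tau\}$ is an interval, so it cuts at most two of the $2^t$ groups of children. Therefore the average of $U(v',\tau_{i+1})$ over type $i$ is at least $U_{i+1}-2^{1-t}N_v$.

The squared amplitudes of type $i$ add up to $2^{-i}A_v^2$, and
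$$\sum_{i=1}^t2^{-i}\big(U_i-\tfrac12U_{i+1}\big)=\tfrac12U_1\le\tfrac12N_v .$$
Multiply (2.7) by $A_{v'}^2$, sum over $v'$, take expectations and use (2.8). The lemma follows. $\square$

We now finish the proof of Theorem 2.1. Put $\Phi_\ell=\sum A_v^2\,\mathbb EN_v$, with the sum over the vertices of height $\ell$. The three lemmas and (2.1) give
$$\Phi_L\le4m,\qquad\Phi_\ell\le\big(\tfrac12+C2^{-t_\ell}\big)\Phi_{\ell+1}+C2^n\|f-g\|_p,\qquad\Phi_0\ge c2^n-C2^n\|f-g\|_p .$$
Since $\sum2^{-t_\ell}<\infty$, we obtain $c\le C2^{-n-L}m+C\|f-g\|_p$. So $\|f-g\|_p\ge c'$ whenever $m\le c''2^{n+\log^*n}$. The least such $n$ satisfies $2^n\asymp m2^{-\log^*m}$, and (2.3) gives the theorem. $\square$

## 3. COMPRESSION OF A HYPERBOLIC LAYER

In this section $C$ denotes absolute constants. Let $\Omega=[0,1)^2$. A half-open dyadic rectangle with sides $2^{-s_1},2^{-s_2}$ has *shape* $s$ and *level* $|s|=s_1+s_2$.

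Fix $n$. A rectangle of shape $(j,n-j)$ has *position* $j$. Those of position $0$ are *rows*, and those of position $n$ are *columns*. A rectangle of shape $(a,n-b)$, $a\le b$, is an *$[a,b]$-rectangle*. It contains rectangles of positions $a,\dots,b$. After rescaling we treat it as a copy of $\Omega$ with $n$ replaced by $b-a$.

Let $h_R$ be the tensor product Haar function with values $\pm1$ on the four quarters of $R$. For an array $c=(c_R)$ indexed by the rectangles of level $n$, put
$$\nu_c:=\sum_Rc_R|R|^{-1}h_R\,dx\,dy,\qquad\|c\|^2:=\sum_Rc_R^2 .$$
For a finite signed measure $\rho$ and $\gamma\ge1/2$ define
$$\|\rho\|_{n,\gamma}^2:=\sum_{t\ge-n}\phi_\gamma(t)\sum_{R\text{ of level }n+t}\rho(R)^2,\qquad
\phi_\gamma(t):=\begin{cases}2^{-\gamma t},&t\ge0,\\(1+|t|)^{24}2^{t},&t<0.\end{cases}$$

An *atom* is a triple $(z,\epsilon,w)$ with $z\in\Omega$, a sign $\epsilon=\pm1$ and a weight $w>0$. A *configuration* is a finite list of atoms with two partitions, one into *vertical pairs* and one into *horizontal pairs*. Paired atoms have equal weights and opposite signs. They have the same $x$ in a vertical pair and the same $y$ in a horizontal pair. Hence the measure $\mu=\sum\epsilon w\delta_z$ of a configuration has zero marginals.

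The *width* of a configuration is the largest number of vertical pairs in a column or horizontal pairs in a row. Its *load* is the largest number of atoms in a rectangle of level $n$. A configuration of width $K$ has at most $2K2^n$ atoms.

Fix integers $L\ge1$ and $e_0\ge\max(e_*,3L)$, where $e_*$ is a large absolute constant. Put
$$e_{\ell+1}:=\lfloor2^{e_\ell/6}\rfloor,\qquad K_0:=2^{L+5}e_0^5,\qquad K_{\ell+1}:=2K_\ell+2,\qquad\kappa_\ell:=\sum_{i<\ell}\frac1{e_i}\le\frac2{e_0}.$$
Note that $2^{L+2+\ell}\le K_\ell\le2^\ell(K_0+2)\le2^{e_\ell}$.

**Theorem 3.1.** *Let $n\le e_\ell^5$. For every array $c$ there are an array $c'$, obtained by replacing some entries by zero, and a configuration with measure $\mu$, such that:*

(i) $\|c-c'\|^2\le3\kappa_\ell\|c\|^2$;

(ii) *the width is at most $K_\ell$ and the load is at most $2^{e_\ell}$;*

(iii) *each atom is assigned to a nonzero entry of $c'$ with $2^{-e_\ell}\le w/|c'_R|\le2^{e_\ell}$, and no entry has more than $2^{L+2+\ell}$ atoms;*

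(iv) $\|\mu-\nu_{c'}\|_{n,\,1/2+\kappa_\ell}\le\big(C_0L2^{-3L/4}+\sum_{i<\ell}2^{-e_i}\big)\|c\|$, *where $C_0$ is absolute.*

The proof uses two elementary lemmas.

**Lemma 3.1.** (a) *Suppose $\rho$ has total variation at most $V$, and $|\rho(R)|\le X\max(1,2^n|R|)$ for all dyadic $R$. Then $\|\rho\|^2_{n,\gamma}\le C(n+1)^{26}VX$. If also $\rho$ vanishes on all rectangles of level $n+G$, where $G\ge0$, then $\|\rho\|_{n,\gamma}^2\le C(n+G+1)2^{-G/2}VX$.*

(b) *Let the intervals $[a_i,b_i]\subset[0,n]$ be separated by gaps of length at least $G\ge1$. For each $[a_i,b_i]$-rectangle $B$, let $\rho_B$ be a measure on $B$ with zero marginals. Then*
$$\Big\|\sum_B\rho_B\Big\|^2_{n,\gamma+1/G}\le\sum_B\|\rho_B\|^2_{b_i-a_i,\gamma}.$$

*Proof.* (a) There are $n+t+1$ shapes of level $n+t$. For each of them $\sum\rho(R)^2\le VX\max(1,2^{-t})$. Under the additional assumption, only $t>G$ contributes.

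(b) We have $\rho_B(R)=0$ unless $R\subset B$. A rectangle of level $n+t$ lies in at most one $B$ if $t<0$. If $t\ge0$, it lies in at most $1+\lfloor t/G\rfloor\le2^{t/G}$ of them. Apply the Cauchy–Schwarz inequality. $\square$

**Lemma 3.2.** *Take independent uniformly random injections $U_j\to V_j$ between finite sets. Let $U_j'\subset U_j$ and $V'_j\subset V_j$ satisfy $\sum_j|U_j'||V_j'|/|V_j|\le\kappa$. Then for every integer $\lambda\ge6\kappa$, the probability that at least $\lambda$ elements of the sets $U_j'$ are sent into the sets $V_j'$ is at most $2^{-\lambda}$.*

*Proof.* For $\lambda$ given elements the probability is at most the product of the corresponding ratios $|V_j'|/|V_j|$. Summing over their choice gives at most $\kappa^\lambda/\lambda!\le2^{-\lambda}$. $\square$

We also use Chernoff's inequality. A sum of independent variables with values in $[0,b]$ and total mean at most $\kappa$ reaches $(1+\theta)\kappa$, $0<\theta\le1$, with probability at most $\exp(-\theta^2\kappa/3b)$.

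A *net of level $N$* is a set with exactly one point in each dyadic rectangle of level $N$. The van der Corput set is an example.

*Proof of Theorem 3.1.* We argue by induction on $\ell$.

Let $\ell=0$, and take $c'=c$. Fix a net of level $n+L+2$. For each $R$ with $c_R\ne0$, take the $2^L$ net points in its lower left quarter, together with their translates to the other three quarters. Give them the weight $2^{-L-2}|c_R|$ and the sign of $c_Rh_R$. Each point and its three translates form two vertical and two horizontal pairs. Property (iii) is clear.

For a fixed position and quarter, the atoms lie in the image of the net under a change of at most two binary digits. This image is again a net. So the load is at most $4(n+1)2^{L+2}\le K_0$, which gives (ii).

Let $\rho_R$ be the part of $\mu-\nu_c$ coming from $R$. Then $\rho_R(R')=0$ unless $R'$ lies in a quarter of $R$ and has level $n+t$ with $t>L+2$. In that case $|\rho_R(R')|\le2^{-L-2}|c_R|$. The total variation of $\rho_R$ is $2|c_R|$. There are at most $t+1$ such shapes, and each $R'$ lies in at most $t+1$ rectangles $R$. Hence
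$$\|\mu-\nu_c\|_{n,1/2}^2\le\sum_{t>L}2^{-t/2}(t+1)^22^{-L}\|c\|^2\le C_0^2L^22^{-3L/2}\|c\|^2 .$$

Now assume the theorem for $\ell$, and write
$$e=e_\ell,\qquad E=2^e,\qquad K=K_\ell,\qquad G=6e^3,\qquad\Lambda=2^{e^2}.$$
We may assume $e^5<n\le e_{\ell+1}^5$. Then $n<E$ and $K\le E$. Each random choice below has to avoid at most $2^{4E}$ events, each of probability at most $\exp(-E^2/24)$. This is possible, and we fix a good outcome before making the next choice.

*Step 1. Erasing entries.* Divide the positions into consecutive groups of $4G+1$, and the groups into consecutive batches of $e$, ignoring the remainder. In each batch erase the group with the least sum of $c_R^2$.

Write the erased groups as $\{b_i,\dots,a_{i+1}\}$, $1\le i<S$, and put $a_1=0$, $b_S=n$. Then
$$S\ge2,\qquad a_{i+1}-b_i=4G,\qquad0\le b_i-a_i\le e^5 .$$
We call the $[a_i,b_i]$-rectangles the *blocks of stage $i$*.

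Next divide the nonzero entries into bands $\Lambda^j<|c_R|\le\Lambda^{j+1}$. Erase the bands whose index $j$ lies in the residue class modulo $e$ with the least sum of $c_R^2$. The remaining runs of $e-1$ bands are called *classes*. We index a class by its upper endpoint $\tau$. Its entries satisfy $2^{-e^3}\tau<|c_R|\le\tau$, and those of higher classes exceed $\Lambda\tau$ in modulus.

Let $N_\tau$ be the number of entries in class $\tau$, and $N_\tau^+$ the number in higher classes. We keep these numbers fixed from now on. They satisfy
$$\tau^2N_\tau\le2^{2e^3}\|c\|^2,\qquad\sum_\tau\tau^2N_\tau^+\le2\Lambda^{-2}\|c\|^2. \tag{3.1}$$
Finally erase every class with $N_\tau<\Lambda N_\tau^+$. Each of the three erasures removes at most $\|c\|^2/e$ from the sum of squares. The sizes of the surviving nonempty classes grow geometrically as $\tau$ decreases, so there are at most $2n+1$ of them. Over these classes
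$$\sum N_\tau^+\le(n+1)2^n/\Lambda. \tag{3.2}$$

*Step 2. The blocks.* Apply the induction hypothesis in every block. This defines $c'$ and proves (i). By Lemma 3.1(b), the sum of the errors of the blocks, measured in $\|\cdot\|_{n,1/2+\kappa_{\ell+1}}$, obeys the bound in (iv) for $\ell$. It remains to meet (ii) and (iii) with an additional error of at most $2^{-e}\|c\|$.

Each atom inherits the class of its entry. Paired atoms have the same class, because $\Lambda>E^2$. For class $\tau$ put
$$M:=2^GE^{-5},\qquad u:=E^3\tau/M .$$
Round its weights up to multiples of $u$. They remain at most $E\tau=uM/E^2$. Apply Lemma 3.1(a) in each block, then Lemma 3.1(b) and (3.1). The squared norm of the rounding error of the class is at most
$$E^Cu^2N_\tau\le E^C2^{-e^3}\|c\|^2. \tag{3.3}$$

*Step 3. Doubling.* In each block of stage $i<S$, add one uniformly random vector modulo $2$ to the binary digits $b_i+1,\dots,b_i+G$ of $x$, for all its atoms. If $i>1$, do the same with the digits $n-a_i+1,\dots,n-a_i+G$ of $y$.

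These maps permute the dyadic rectangles of each shape and fix the rectangles of level $n$ inside the block. They also preserve the part of $\nu_{c'}$ belonging to the block, since the positions at the ends of the gaps were erased. So all the estimates of Step 2 remain true. Let $\mu^0_\tau$ be the resulting measure of class $\tau$, summed over all blocks.

For each block and class choose $H$ uniformly from $\{1,\dots,M\}$. All choices in this step are independent. Replace every atom $(z,\epsilon,w)$ by the two atoms
$$(z,\epsilon,w+Hu),\qquad(z,-\epsilon,Hu).$$
Pair first copies with first copies and second copies with second copies. The measure does not change. The *label* of a new atom is its weight divided by $u$. It is an integer between $1$ and $M':=M(1+E^{-2})$, and it takes any given value with probability at most $1/M$.

Until Step 6 we consider a single class. The *right cells* of stage $i<S$ are the $[b_i+G,b_i+2G]$-rectangles. The *left cells* of stage $i>1$ are the $[a_i-2G,a_i-G]$-rectangles. Where these are defined, each vertical pair of stage $i$ lies in a right cell and each horizontal pair lies in a left cell.

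A right cell meets $2^{2G}$ blocks of its stage, each within one column of the block. A pair from that column falls into the cell with probability $2^{-G}$. So the number of vertical pairs in the cell with a given label is a sum of independent variables bounded by $2K$. Its mean is at most $2K2^G/M=2KE^5$. The same holds for left cells. By Chernoff's inequality we may assume that all these numbers are less than
$$m_*:=(2K+\tfrac12)E^5 .$$
Observe that
$$M'm_*\le(2K+1)2^G. \tag{3.4}$$

Similarly, a rectangle of position $b_i+t$, $0\le t\le G$, meets $2^t$ blocks of stage $i$. It receives from each at most $4K$ atoms, with mean at most $4K2^{-t}$. Positions $a_i-t$ are symmetric, and positions in $[a_i,b_i]$ are covered by (ii). So we may also assume that a rectangle with position in $[a_i-G,b_i+G]$ contains at most $E^3$ atoms of stage $i$.

*Step 4. Padding.* For each cell and label, create as many *vacancies* as are needed to bring the number of pairs up to $m_*$. There is at least one. A *hull* of stage $i$ is an $[a_i-2G,b_i+2G]$-rectangle, where the left endpoint is replaced by $0$ if $i=1$, and the right endpoint by $n$ if $i=S$.

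Let $1<i<S$. A hull has equally many left and right cells, and each of its left cells meets each of its right cells. For each label it has equally many vertical and horizontal pairs. So we can match its left vacancies of that label with its right vacancies by a random bijection.

For each match, put two atoms with this label and opposite signs at one point of the intersection of the two cells. We call these atoms *idle*. They form both a vertical and a horizontal pair, and they contribute nothing to the measure.

For $i=S$ use the columns of the hull in place of right cells. Give each column enough unlabelled vacancies to bring its number of vertical pairs up to $2K+1$. Again there is at least one. By (3.4), we can choose one random injection from all left vacancies of the hull into these, and we insert idle atoms as before. The case $i=1$ is symmetric, with rows.

Let $R=I\times J$ have position in $[a_i-G,b_i+G]$, where $i>1$, and let $I_0\times J_0$ be its hull. The strip $I_0\times J$ is a union of left cells. By (3.4) it has at most $(2K+1)2^n|I_0||J|$ left vacancies. Each is sent into $I\times J_0$ with probability at most $m_*|I|/|I_0|$. Thus Lemma 3.2 applies with $\kappa=E^8\ge(2K+1)m_*$. The case $i=1$ is symmetric. We may therefore assume that
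$$\text{a rectangle with position in }[a_i-G,b_i+G]\text{ has at most }E^9\text{ atoms of stage }i. \tag{3.5}$$

*Step 5. Linking.* A $[b_i+G,a_{i+1}-G]$-rectangle is the union of $2^G$ right cells of stage $i$. It is also the union of $2^G$ left cells of stage $i+1$. For each label it therefore contains $2^Gm_*$ vertical pairs of stage $i$ and as many horizontal pairs of stage $i+1$. Match them by a random bijection, and link the atoms of equal sign in matched pairs.

All atoms are now arranged in chains $z_1,\dots,z_S$ of constant sign and weight. Replace each chain by one atom with this sign and weight, placed at
$$z:=(x(z_S),\,y(z_1)).$$
By construction,
$$z\text{ and }z_i\text{ share the first }b_i+G\text{ digits of }x\text{ and the first }n-a_i+G\text{ digits of }y. \tag{3.6}$$
The vertical pairs of stage $S$ and the horizontal pairs of stage $1$ make the new atoms a configuration of width at most $2K+1$.

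Chains consisting only of idle atoms come in twins, which are paired with each other and cancel. Delete them. Assign every other chain to the entry of one of its non-idle atoms. The bound on the number of atoms per entry has doubled, and the weights lie in $[u,2E^3\tau]$. So (iii) holds for $\ell+1$. Let $\mu_\tau$ be the new measure.

We bound the load. Positions in $[a_i-G,b_i+G]$ are covered by (3.5) and (3.6). Let $R=I\times J$ have position $b_i+G+t$ with $0<t\le G$, and let $\hat I\supset I$ be the dyadic interval of length $2^t|I|$. Then $z\in R$ exactly when $z_i\in\hat I\times J$ and $x(z_{i+1})\in I$.

By (3.5), at most $2^tE^9$ pairs satisfy the first condition. Each is matched so as to satisfy the second with probability $2^{-t}$, because every left cell has exactly $m_*$ pairs of each label. Positions $a_{i+1}-G-t$ are symmetric. By Lemma 3.2 we may assume that the load is at most $E^{10}$.

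The main point is that
$$\mu_\tau(R)=\mu_\tau^0(R)\quad\text{for every }R\text{ of level }n+G. \tag{3.7}$$
Let $R$ have shape $(j,n+G-j)$. Since the marginals vanish, the blocks of stage $i$ give $R$ no mass when $j\le a_i$ or $j\ge b_i+G$.

If $a_i\le j\le b_i+G$, then only stage $i$ contributes to $\mu^0_\tau(R)$. By (3.6), $z\in R$ exactly when $z_i\in R$, and (3.7) follows.

If $b_i+G<j<a_{i+1}$, then $\mu_\tau^0(R)=0$. The two chains through a vertical pair of stage $i$ also pass through one horizontal pair of stage $i+1$. So their points share the first $a_{i+1}$ digits of $x$ and the first $n-b_i$ digits of $y$. They are both in $R$ or both outside it, and they cancel. This proves (3.7).

We apply Lemma 3.1(a) to $\mu_\tau-\mu^0_\tau$ with $V=E^C\tau N_\tau$ and $X=E^C\tau$. This $X$ is admissible: only rectangles $R$ of level greater than $n$ matter, and only the at most $S$ blocks containing $R$ contribute to $\mu_\tau^0(R)$. By (3.1), the squared error is at most
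$$E^C2^{-G/2}\tau^2N_\tau\le E^C2^{-e^3}\|c\|^2. \tag{3.8}$$

*Step 6. Joining the classes.* Take the union of the configurations of all classes. Call a vertical pair *loose* if its column contains a vertical pair of a higher class. Define loose horizontal pairs in the same way, using rows. Class $\tau$ has at most $E^3N_\tau^+$ loose pairs of each kind. By (3.2), there are at most $2^n$ of each kind in total.

Move the loose vertical pairs to distinct columns by a random injection, changing only their common $x$. Independently, move the loose horizontal pairs to distinct rows. The pairings survive, and the width is now at most $2K+2=K_{\ell+1}$.

Let $I\times J$ have level $n$, and condition on the final values of $y$. At most $(4K+4)2^n|J|$ atoms have $y\in J$. So Lemma 3.2 applies with $\kappa=4K+4$ and $\lambda=E^2$ to the vertical pairs moved into $I$. The same argument applies with $x$ and $y$ exchanged. Hence we may assume that the total load is at most $E^{12}\le2^{e_{\ell+1}}$. This proves (ii).

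Apply Lemma 3.1(a) with $V=E^C\tau N^+_\tau$ and $X=E^C\tau$. By (3.1), the squared error of moving the atoms of class $\tau$ is at most
$$E^C\tau^2N_\tau^+\le E^C\Lambda^{-2}\|c\|^2 .$$
Add this error to those in (3.3) and (3.8), over the at most $2n+1$ classes. The total additional error is at most $E^C2^{-e^2}\|c\|\le2^{-e}\|c\|$. This proves (iv) and the theorem. $\square$

## 4. THE UPPER ESTIMATE

**Theorem 4.1.** *Let $k\in\mathbb N$ and $0<r<k$. Then*
$$\sigma_m(W^r_2,\chi^2_k)_2\le C(k,r)\big(2^{\log^*m}/m\big)^r,\qquad m=1,2,\dots$$

Since $W^r_q\subset W^r_2$ for $q\ge2$, Theorems 2.1 and 4.1 give (1.2).

*Proof.* We shall approximate the $k$-th mixed derivative by a discrete measure. Let $\mathsf E_s$ denote averaging over the rectangles of shape $s$. Let $P_s$ be the orthogonal projection onto functions that are polynomials of degree at most $k$ in each variable on these rectangles. Both operators act on finite signed measures on $\Omega$.

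Let $\delta_s$ and $\Delta_s$ be their mixed differences in $s$, where operators with a negative index are zero. These are the Haar and the Alpert blocks. Put
$$h_v(\rho):=\Big(\sum_{|s|=v}\|\delta_s\rho\|_2^2\Big)^{1/2},\qquad a_v(\rho):=\Big(\sum_{|s|=v}\|\Delta_s\rho\|_2^2\Big)^{1/2}.$$

Let $\mathcal V_s$ consist of the functions $u$ that are polynomials of degree at most $2k$ in each variable on rectangles of shape $s$, and satisfy $\delta_tu=0$ unless $t\ge s$. It contains the range of $\Delta_s$. Markov's inequality for polynomials gives $\|\delta_tu\|_2\le C2^{|s|-|t|}\|u\|_2$ for $u\in\mathcal V_s$. Young's inequality then yields
$$\Big\|\sum_su_s\Big\|_2^2\le C\sum_s\|u_s\|_2^2,\qquad u_s\in\mathcal V_s, \tag{4.1}$$
and
$$h_v(g)\le C\sum_{i=0}^v(i+1)2^{-i}a_{v-i}(g),\qquad a_v(\rho)\le C\sum_{i\ge0}(i+1)2^{-i}h_{v+i}(\rho). \tag{4.2}$$
Here $g$ is a finite sum of Alpert blocks and $\rho$ is any finite measure. The last estimate is obtained by duality, since the Haar series of $u\in\mathcal V_s$ converges uniformly on $\Omega$.

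Put $\omega(t)=(1+|t|)^{-12}$ for $t\le0$, and $\omega(t)=2^{4t/5}$ for $t\ge0$. Then
$$\omega(t+i)\le C2^{4i/5}\omega(t),\qquad i\ge0. \tag{4.3}$$

**Lemma 4.1.** *Let $F=\sum_{|s|=l}\delta_sF$, $L\in\mathbb N$ and $\theta>0$. There are a function $F'$ of the same form and a measure $\mu$ supported on at most $C(\theta)L^52^{l+L+\log^*l}$ points such that*
$$\|F-F'\|_2\le\theta\|F\|_2,\qquad h_v(\mu-F')\le CL\,\omega(v-l-L)\|F\|_2\quad(v\ge0).$$
*The last constant is absolute.*

*Proof.* At most two blocks $F_s=\delta_sF$ have $s_1s_2=0$. For each of them, place the same rescaled net of level $L$ in every rectangle of shape $s$, with masses $2^{-l-L}F_s$. The error $\rho$ satisfies $\mathsf E_t\rho=0$ unless $t\ge s$ and $|t|>l+L$. In that case $\|\mathsf E_t\rho\|_2^2\le2^{|t|-l-L}\|F_s\|_2^2$. This gives the required bound for these blocks.

The other blocks add up to $\nu_c$ with $n=l-2$ and $2^n\|c\|^2\le\|F\|_2^2$. Use Theorem 3.1 with $e_0=\max(e_*,3L,\lceil6\theta^{-2}\rceil)$. Since $e_{i+1}/12\ge2^{e_i/12}$, we may take $\ell=\log^*n$. The number of atoms is at most $2^{n+\ell+1}(K_0+2)$, as required.

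Put $\gamma=1/2+\kappa_\ell$, so that $\gamma\le\min(3/5,\,1/2+1/L)$. For any measure, $h_v(\rho)^2\le2^v\sum\rho(R)^2$, with the sum over level $v$. Hence (iv) gives
$$h_{n+t}(\mu-\nu_{c'})\le CL2^{-3L/4}\big(2^t/\phi_\gamma(t)\big)^{1/2}\|F\|_2\le CL\,\omega(t-L)\|F\|_2 .\qquad\square$$

Define $[\rho]_n:=\max_{v\le n}(1+n-v)^{10}a_v(\rho)$.

**Lemma 4.2.** *Let $[\rho]_n\le1$ and $\theta>0$. There is a measure $\mu$ supported on at most $C(k,\theta)2^{n+\log^*n}$ points such that $[\rho-\mu]_n\le\theta$, and $a_v(\mu)\le2^{4(v-n)/5}$ for $v>n$.*

*Proof.* Put $g=\sum_{|s|\le n}\Delta_s\rho$. By (4.2), $h_l(g)\le C(1+|n-l|)^{-10}$. Let $M$ be a large integer. For $l\le n+M$ apply Lemma 4.1 to the $l$-th Haar layer of $g$, with accuracy $1/M$ and with $L=L_l$ defined by
$$l+L_l=n+2M-\lfloor7\log_2(1+|n-l|)\rfloor .$$
Then $1\le L_l\le2M+|n-l|$. Let $\mu$ and $g'$ be the sums of the resulting measures and functions. The number of points is at most $C(M)2^{n+\log^*n}\sum_l(1+|n-l|)^{-2}$.

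For all $v$, by (4.3),
$$h_v(g-g')\le CM^{-1}(1+(n-v)_+)^{-10},$$
$$h_v(g'-\mu)\le C\sum_l(1+|n-l|)^{-10+28/5}L_l\;\omega(v-n-2M)\le CM\omega(v-n-2M).$$
By (4.2) and (4.3), the same bounds hold with $a_v$ in place of $h_v$. Thus $a_v(g-\mu)$ is at most $CM^{-1}(1+n-v)^{-10}$ for $v\le n$, and at most $CM^{-1}2^{4(v-n)/5}$ for $v>n$. Since $a_v(g)=0$ for $v>n$, it remains to take $M$ large. $\square$

**Lemma 4.3.** *Let $[\rho]_n\le1$. There is a measure $\mu$ supported on at most $C(k)2^{n+\log^*n}$ points such that*
$$a_v(\rho-\mu)\le2\cdot2^{-(k+1)(n-v)}\quad(v\le n),\qquad a_v(\mu)\le2\cdot2^{4(v-n)/5}\quad(v>n).$$

*Proof.* Let $\theta=2^{-k-1}$ and $\rho_0=\rho$. For $t=0,\dots,n$, apply Lemma 4.2 to $\theta^{-t}\rho_t$ at level $n-t$. Multiply the resulting measure by $\theta^t$, call it $\mu_t$, and put $\rho_{t+1}=\rho_t-\mu_t$. Then $[\rho_{t+1}]_{n-t}\le\theta^{t+1}$, so the process can continue.

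Let $\mu=\sum_t\mu_t$. For $v=n-i$ with $i\ge0$,
$$a_v(\rho-\mu)\le a_v(\rho_{i+1})+\sum_{t>i}a_v(\mu_t)\le\theta^{i+1}+\sum_{t>i}\theta^t2^{t-i}\le2\theta^i .$$
The bound for $v>n$ and the bound on the number of points follow by summing geometric series. $\square$

We return to the theorem. Let $f\in W^r_2$, and let $f_s$ be its dyadic Fourier blocks. Then $\sum_s4^{r|s|}\|f_s\|_2^2\le C$, so the blocks with $|s|>n$ have total norm at most $C2^{-rn}$.

Take a smooth $\eta$ supported in $(-1,2)^2$ and equal to one on $[0,1]^2$. On $\Omega$ put
$$F_s(x,y):=(\eta f_s)(3x-1,3y-1),\qquad F:=\sum_{|s|\le n}F_s,\qquad\nu:=\partial_x^k\partial_y^kF .$$

For the univariate Alpert blocks, smooth $u$ and $i,j\ge0$, we have
$$\|\Delta_ju'\|_2\le C2^i2^{-|i-j|/2}\sum_{\alpha=0}^22^{-\alpha i}\|u^{(\alpha)}\|_2 . \tag{4.4}$$
For $j>i$ this follows from Poincaré's inequality. For $j\le i$, integration by parts gives $|P_ju'|\le C2^j\sup_I|u|$ on each dyadic interval $I$ of length $2^{-j}$. We then use $\sup_I|u|^2\le C(2^i\int_I|u|^2+2^{-i}\int_I|u'|^2)$.

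Apply (4.4) in each variable to $\partial_x^{k-1}\partial_y^{k-1}F_s$. Bernstein's inequality gives
$$\|\Delta_t\partial_x^k\partial_y^kF_s\|_2\le C2^{k|s|}2^{-(|s_1-t_1|+|s_2-t_2|)/2}\|f_s\|_2 .$$
With $\beta=\min(k-r,1/4)>0$ we obtain, for all $v$,
$$a_v(\nu)\le C\sum_{l\le n}2^{(k-r)l}2^{-|l-v|/3}\le C2^{(k-r)n}2^{-\beta|n-v|}. \tag{4.5}$$
So $[\nu]_n\le C2^{(k-r)n}$. Let $\mu$ be the correspondingly scaled measure from Lemma 4.3.

For a measure $\rho$ on $\Omega$ define
$$T\rho(x,y):=\frac1{((k-1)!)^2}\int(x-a)_+^{k-1}(y-b)_+^{k-1}\,d\rho(a,b).$$
Then $T\nu=F$. The vanishing moments of the Alpert blocks give $T\Delta_s\rho\in\mathcal V_s$ and $\|T\Delta_s\rho\|_2\le C2^{-k|s|}\|\Delta_s\rho\|_2$.

Moreover, $TP_{(j,j)}\rho\to T\rho$ boundedly almost everywhere as $j\to\infty$. Indeed, the projections of the kernel are uniformly bounded, and they agree with it outside two strips that shrink to the lines through $(x,y)$.

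Therefore (4.1), (4.5) and Lemma 4.3 give
$$\|F-T\mu\|_2^2\le C\sum_v4^{-kv}a_v(\nu-\mu)^2\le C4^{-rn}\Big(\sum_{i\ge0}4^{-i}+\sum_{i>0}4^{-(k-4/5)i}\Big)\le C4^{-rn}.$$
Restrict to $[1/3,2/3)^2$ and undo the change of variables. Each point in the support of $\mu$ gives one element of $\chi_k^2$. We have proved that
$$\sigma_m(W^r_2,\chi^2_k)_2\le C2^{-rn}\quad\text{whenever}\quad m\ge C2^{n+\log^*n}. \tag{4.6}$$
Taking the largest such $n$ completes the proof of Theorem 4.1. $\square$

**Remark 4.1.** *The proof uses only the functions $(x-a)_+^{k-1}(y-b)_+^{k-1}$ with $a,b\in\mathbb R$. Hence (1.2) holds, under the same restrictions, for this smaller dictionary.*

We finish with functions of more variables.

**Theorem 4.2.** *Let $d\ge3$, $0<r<k$ and $m\ge2$. Then*
$$m^{-r}(\log m)^{(d-2)r}\ll\sigma_m(W^r_2,\chi^d_k)_2\ll m^{-r}(\log m)^{(d-2)r}\,2^{r\log^*m}.$$

*Proof.* Expand $f=\sum_\lambda f_\lambda(x_1,x_2)\psi_\lambda(x_3,\dots,x_d)$ in the tensor product Alpert basis of degree less than $k$. Let $|\lambda|$ be the level of $\psi_\lambda$. Since $0<r<k$, Jackson's inequality in each variable gives $\sum_\lambda4^{r|\lambda|}\|f_\lambda\|_{W_2^r}^2\le C$.

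Omit the terms with $|\lambda|>n$, and approximate each other $f_\lambda$ by (4.6) with $n-|\lambda|$ in place of $n$. By orthogonality the error is at most $C2^{-rn}$. The number of terms is at most $C2^{n+\log^*n}n^{d-2}$. This gives the upper estimate.

For the lower estimate, consider the real trigonometric polynomials with frequencies in the dyadic blocks $|s|\le n$. This space has dimension $N\asymp2^nn^{d-1}$. Its $L_2$ unit ball lies in $C2^{rn}W_2^r$ and contains $2^N$ elements at mutual distances at least $1/2$. On this space the $L_2$ norm equals the discrete norm on every translate of the uniform grid with $2^{n+3}$ points per side.

Suppose each of these elements is within $1/32$ of an $m$-term sum. By averaging, on some translate half of them are within $1/16$ of their sums in the discrete norm. On that grid these sums are $1/4$-separated and have norms at most $2$. They lie in a union of at most $2^{Cnm}$ subspaces of dimension at most $k^dm$. Comparing volumes gives $N\le Cnm$, which proves the lower estimate. For $d=2$ the same argument gives the left side of (1.1). $\square$

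We do not know whether the factor $2^{r\log^*m}$ is needed for $d\ge3$. For $d=2$ with $p>2$ or $q<2$, we have proved only the lower estimate.

## REFERENCES

- [A] B.K. Alpert, *A class of bases in $L^2$ for the sparse representation of integral operators*, SIAM J. Math. Anal. **24** (1993), 246–262.
- [BF] D. Bilyk and N. Feldheim, *The two-dimensional small ball inequality and binary nets*, J. Fourier Anal. Appl. **23** (2017), 817–833; arXiv:1511.07326.
- [DM] D. Dũng and C.A. Micchelli, *Multivariate approximation by translates of the Korobov function on Smolyak grids*, J. Complexity **29** (2013), 424–437; arXiv:1212.6160.
- [DTU] D. Dũng, V.N. Temlyakov and T. Ullrich, *Hyperbolic Cross Approximation*, Birkhäuser, 2018; arXiv:1601.03978.
- [KT] B.S. Kashin and V.N. Temlyakov, *On best $m$-term approximations and the entropy of sets in the space $L^1$*, Math. Notes **56** (1994), 1137–1157.
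- [T1] V.N. Temlyakov, *The best $m$-term approximation and greedy algorithms*, Adv. Comput. Math. **8** (1998), 249–265.
- [T2] V.N. Temlyakov, *Greedy algorithms with regard to multivariate systems with special structure*, Constr. Approx. **16** (2000), 399–425.
- [VB] L.G. Valiant and G.J. Brebner, *Universal schemes for parallel communication*, Proc. 13th ACM Symposium on Theory of Computing (1981), 263–277.
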